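# Lower Bounds on the Error Probability of Spatially Coupled Sparse Regression Codes with Precomputed GAMP Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu and Hou decode spatially coupled sparse regression codes by generalized approximate message passing (GAMP), with coefficients computed in advance from state evolution. Their guarantee on the error exponent contains the factor $(\ln M)^{-2T}$, where $M$ is the section size and $T$ is the prescribed number of iterations. We bound the exponent from above for their code, decoder and stopping time. The channel is Gaussian with $\mathrm{snr}\ge9$, and the rate is near capacity. At every such rate, a chain of $\Lambda$ coupling windows has exponent $O(\Lambda^{-6})$, provided the coupling width and $M$ are large, and the off-band variance is small, in terms of $\Lambda$. For a large width and a small off-band variance, any given interval of such rates also contains, for all large $M$ and all long chains, rates with exponent at most $(\ln M)^{-aT}$. Here $a>0$ can be taken close to $1/2$ at high snr. Both bounds have the same cause: a decoder that falls behind its precomputed wave is slowed further by its own coefficients.

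**Index Terms.** Sparse regression codes, spatial coupling, error exponent, generalized approximate message passing.

## I. Introduction

Sparse regression codes (SPARCs) were introduced by Joseph and Barron [2] for the additive white Gaussian noise (AWGN) channel. Their spatially coupled version (SC-SPARCs) approaches capacity under message passing [3]–[5]. Decoding starts at the two ends of a chain of blocks and moves inward as a wave, which is predicted by the state evolution (SE) recursion.

The known error bounds for these decoders deteriorate quickly with the number of iterations. Rush and Venkataramanan [6] obtained an exponent of order $(\ln M)^{-2T}$ for power allocation, and noted that the true dependence on $T$ is unknown. Rush, Hsieh and Venkataramanan [5] proved a bound of the same type for spatial coupling. Liu, Xu and Hou [1] stated one for general memoryless channels. With $\Gamma$ blocks and coupling width $\omega$, their Theorem 1 gives the error exponent

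$$
E\ \ge\ \frac{\kappa_{T-1}\,\varepsilon^2}{(\ln M)^{2T}(\Gamma/\omega)^{2T+1}},\qquad \kappa_t=\xi^{-2t}(t!)^{-24}, \tag{1}
$$

for the event that the section error rate exceeds $\varepsilon$. Here $\xi$ is a constant.

The geometry of the code suggests a much better bound. The obvious way to stop a wave is a burst of noise over one coupling window, and such a burst has exponent of order $\omega/\Gamma$. We show that the decoder of [1] fails in far cheaper ways.

*Main contributions:* We consider the AWGN channel with $\mathrm{snr}\ge9$, rates near capacity, and the stopping time of [1]. The width and the section size are large, and the off-band variance is small, in the order specified in Section IV.

- Lemmas 5 and 6 give a speed limit for a decoder that lags behind its precomputed wave. The limit holds for every Lipschitz denoiser and every precomputed memory correction.
- Theorem 1 shows that, at every rate near capacity, a chain of $\Lambda$ windows has exponent $O(\Lambda^{-6})$.
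- Theorem 2 shows that a choice of the rate alone can place SE on an unstable wave, and that the exponent is then at most $(\ln M)^{-aT}$. So in a bound that is uniform in the rate, the power $2T$ in (1) can be improved by at most a constant factor.

We know of no earlier converse of this kind for SC-SPARCs. Celentano et al. [7] use an explosive iteration to show that deviations from SE can grow exponentially for general first-order methods. Caltagirone et al. [8] find an instability caused by matrices with nonzero mean. Here the matrix is centred, the decoder is Bayes-tuned, and the deviation ends in a constant fraction of wrong sections.

Several ideas are borrowed. Lemma 3 is the conditioning method of [9], [10]. The first bound in Lemma 4 adapts the optimality of Bayes message passing [11], [12], and its refinement for precomputed weights is new. The slow escape in Theorem 1 resembles intermittency [13], and the unstable wave is an analogue of the canards of [14]. No proof below relies on (1).

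*Notation:* Rates are in nats, and $x_+=\max\{x,0\}$. Constants $K$, $c_0$ and those in $O(\cdot)$ depend only on the noise variance unless stated otherwise.

## II. Settings

### A. Code Structure

The message $\boldsymbol\beta$ has $L$ independent sections, each uniform over the standard basis of $\mathbb R^M$. The receiver observes $\boldsymbol y=\boldsymbol A\boldsymbol\beta+\boldsymbol\xi$, with $\boldsymbol\xi\sim\mathcal N(0,v\boldsymbol I_n)$ and $\mathrm{snr}=1/v$. Put

$$
f(\sigma)=\frac1{v+\sigma},\qquad \mathcal C=\frac12\int_0^1f,\qquad \Delta=\mathcal C-R .
$$

The matrix $\boldsymbol A$ is split into $\Gamma\times\Gamma$ equal blocks. Its entries are independent, with law $\mathcal N(0,\Gamma w_{rc}/L)$ in block $(r,c)$, where

$$
w_{rc}=\begin{cases}(1-\rho)/\gamma_r,&|r-c|\le\omega,\\ \rho/(\Gamma-\gamma_r),&\text{otherwise},\end{cases}
\qquad \gamma_r=\sharp\{c:|r-c|\le\omega\}.
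$$

As in [1], $\rho>0$. A *window* is $d=2\omega+1$ consecutive blocks.

The *depth* of column block $c$ is $\min\{c,\Gamma+1-c\}-4\omega$. Blocks of depth at most $0$ are seeds and are known to the decoder. The rows of $w$ sum to $1$, and its unseeded columns sum to at most $1$.

A *profile* is a vector in $[0,1]^\Gamma$ that vanishes on the seeds. The step profile $\mathbf 1^x$ equals $0$ at depths at most $x$ and $1$ elsewhere.

### B. GAMP decoder for SC-SPARCs

Let $\Psi_M(\vartheta)$ be the minimum mean squared error for one section $b$ observed as $\sqrt{\vartheta\ln M}\,b+\mathcal N(0,\boldsymbol I_M)$. For a profile $\psi$, let

$$
F_c(\psi)=\sum_r w_{rc}\,f\Big(\sum_{c'}w_{rc'}\psi_{c'}\Big).
$$

SE starts from $\psi^0=\mathbf 1^0$. On unseeded blocks it reads

$$
\psi_c^{t+1}=\Psi_M\big(F_c(\psi^t)/R\big). \tag{2}
$$

We call $(\psi^t)$ the *schedule*. It determines the coefficients

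$$
\sigma_r^t=\sum_cw_{rc}\psi_c^t,\qquad \phi_r^t=v+\sigma_r^t,\qquad \tau_c^t=\frac{R}{F_c(\psi^t)\ln M}.
$$

The iterates equal $\boldsymbol\beta$ on the seeds, and $\boldsymbol\beta^0$ is zero elsewhere. With $\boldsymbol s^{-1}=0$, Algorithm 1 of [1] on the AWGN channel computes, for $t=0,\dots,T$,

$$
\boldsymbol s_r^t=\frac{\boldsymbol y_r-(\boldsymbol A\boldsymbol\beta^t)_r+\sigma_r^t\boldsymbol s_r^{t-1}}{\phi_r^t},\qquad
\boldsymbol\beta_c^{t+1}=\operatorname{softmax}\Big(\frac{\boldsymbol\beta_c^t}{\tau_c^t}+(\boldsymbol A^{\mathsf T}\boldsymbol s^t)_c\Big). \tag{3}
$$

The softmax acts on each section, and our time index for $\boldsymbol\beta^t$ is shifted by one from [1]. The output selects the largest entry in each section of $\boldsymbol\beta^{T+1}$. The stopping time of [1] is $T=\lceil\Gamma/2g\rceil$, where $g$ is the largest integer $j\le d$ with

$$
\int_0^{2\rho+j(1-\rho)/d}f-\frac jd(1-\rho)f(1)<\frac32\Delta .
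$$

We use little of the form of (3). Call a decoder with the same initialization and seeds *scheduled* if:

- $\boldsymbol s_r^t+(\boldsymbol A\boldsymbol\beta^t)_r/\phi_r^t$ is an entrywise Lipschitz function of $\boldsymbol y_r$ and the $(\boldsymbol A\boldsymbol\beta^u)_r$ with $u<t$;
- $\boldsymbol\beta_c^{t+1}$ is a sectionwise Lipschitz function of the $(\boldsymbol A^{\mathsf T}\boldsymbol s^u)_c$ with $u\le t$.

These functions may depend on the block and on $t$, but not on $n$. GAMP is scheduled.

Let $\varepsilon_{\rm sec}$ be the fraction of wrong sections in the output of GAMP. Fix $v,R,M,\Gamma,\omega,\rho$, and let $n,L\to\infty$ through multiples of $\Gamma$ with $L\ln M/n\to R$. The error exponent is

$$
E(\varepsilon)=\limsup_{n\to\infty}-\frac1n\ln\mathbb P(\varepsilon_{\rm sec}>\varepsilon).
$$

## III. Decoding Progression According to SE

We begin with three properties of (2), proved in Appendix A. Define

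$$
H(z)=\int_0^z\big(f(x)-f(1)\big)\,dx,\qquad
G_j=\frac1d\sum_{i=j}^{j+d-1}f\Big(\frac{\min\{i_+,d\}}d\Big),\qquad
b_0=\frac1{4d^2(v+2)^2}.
$$

**Proposition 1.** The function $\Psi_M$ is decreasing. For each $\zeta\in(0,1)$ and all large $M$, we have $\Psi_M(2-\zeta)\ge1-\zeta$ and $\Psi_M(2+\zeta)\le\zeta$.

**Proposition 2.** For each $u\in(0,1/4]$ there is $c(u)>0$ such that, for all large $M$,

$$
u\le\Psi_M(\vartheta)\le1-u\quad\Longrightarrow\quad-\Psi_M'(\vartheta)\ge c(u)\sqrt{\ln M}.
$$

**Proposition 3.** Let $c$ be unseeded and $\rho\le1/2$.

1. If $0\le x\le\Gamma/2-10d$ and $c$ has depth $x+j$, then $|F_c(\mathbf 1^x)-G_j|\le K\rho$.
2. The sequence $G_j$ is non-increasing. For $0\le j\le d$, $G_j=2\mathcal C-H(j/d)+O(1/d)$. For $0\le j<d$, $G_j-G_{j+1}\ge b_0$.
3. The function $F_c$ is decreasing in $\psi$ and is $v^{-2}$-Lipschitz in the supremum norm. For noise variances in $[v,v+1]$, its derivative in the noise variance is at most $-b_0$. So is its derivative in any unseeded $\psi_{c'}$ with $|c-c'|\le2\omega$.

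For $0<2\Delta<H(1)$, define $\kappa$ by $H(\kappa)=2\Delta$. As $d\to\infty$ and $\rho\to0$, the ratio $g/d$ tends to $H^{-1}(3\Delta/2)$. Since $H'(0)>0$,

$$
\frac{H^{-1}(3\Delta/2)}{\kappa}\to\frac34\qquad(\Delta\to0). \tag{4}
$$

The first lemma shows that the schedule advances by $\kappa$ windows per iteration.

**Lemma 1.** Fix such a rate $R$, a time $t$ and $\zeta>0$. Suppose that $d$, $M$ and $1/\rho$ are large enough, and that $\Gamma\ge(2\kappa t+22)d$. Then $\psi^t\le\zeta$ at depths at most $(\kappa t-\zeta)d$, and $\psi^t\ge1-\zeta$ at depths above $(\kappa t+\zeta)d$.

*Proof.* The claim holds at $t=0$. Assume it at time $t$ with a tolerance $\zeta'$. By Proposition 3, at depth $(\kappa t+z)d$ with $0\le z\le1$,

$$
F_c(\psi^t)=2R+H(\kappa)-H(z)+O(\zeta'+\rho+1/d).
$$

Up to the same error, $F_c(\psi^t)$ is at least its value at $z=0$ when $z<0$, and at most its value at $z=1$ when $z>1$. The function $H$ is strictly increasing on $[0,1]$. Taking $\zeta'$ small and applying Proposition 1 gives the claim at time $t+1$. ∎

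At special rates, the last block reached in each iteration stays at the threshold of Proposition 1 for a constant fraction of the run.

**Lemma 2.** Fix $d$, an integer $2\le k\le d/8$, and numbers $0<s_0<s_1<1/2$ and $0<h\le b_0/8$. Put $t_0=\lceil s_0\Gamma/k\rceil$ and $t_1=\lfloor s_1\Gamma/k\rfloor$. For every small enough $\rho>0$ there are $c_1>0$, $M_0$ and $\Gamma_0$ with the following property. For all $M\ge M_0$ and $\Gamma\ge\Gamma_0$, there is a nonempty open set of rates with $|2R-G_k|<h$ at which:

1. $\|\psi^t-\mathbf 1^{kt}\|_\infty\le\rho$ for $t_1\le t\le t_1+d$.
2. If $\tilde\psi^t$ solves (2) with noise variance $v+\eta$, where $\eta=(c_1\ln M)^{-(t_1-t_0)/2}$, then $\tilde\psi^{t_1-1}\ge1-\rho$ at depths above $k(t_1-1)$, and $\tilde\psi^{t_1}\ge1-\rho$ at depths above $kt_1-1$.

*Proof.* We consider only times up to $t_1+d$ and rates with $|2R-G_k|\le h$. For large $\Gamma$, Proposition 3 applies throughout.

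*The off-band variance produces a drift.* Let $P_t$ be the value of $F_c(\mathbf 1^{kt})$ at depth $k(t+1)$, and compare $P_t$ with $P_0$. In each of the $d$ in-band rows, the argument of $f$ drops by $2kt\rho/(\Gamma-d)$. No out-of-band term decreases, except that at most $d$ rows cease to be out of band. Hence

$$
P_t-P_0\ge\frac{2(1-\rho)\rho kt}{\Gamma(v+1)^2}-\frac{d\rho}{(\Gamma-d)v}\ge4\gamma\qquad(t\ge t_0)
$$

for large $\Gamma$, where $\gamma>0$ does not depend on $\Gamma$ or $M$.

Put $u=\min\{\gamma v^2,\rho,1/4\}$ and fix $0<\zeta<\min\{u/2,\gamma/\mathcal C\}$. Take $\rho$ so small that all errors $O(\rho+\zeta)$ below are less than $h/2$. Then take $M$ large enough for Propositions 1 and 2.

*The front block.* Let $u_t$ be the entry of $\psi^t$ at depth $kt$, for $t\ge1$. Propositions 1 and 3 give the following facts.

- (a) We have $\psi^t\ge1-\zeta$ at depths above $kt$, by induction from $G_{k+1}\le G_k-b_0$.
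- (b) If $u_t\ge1/2$, then $u_{t+1}\ge1-\zeta$. Indeed, the relevant value of $F_c$ is at most $G_k-b_0/2+O(\rho+\zeta)$.
- (c) If $u_s\le1/2$ for all $1\le s<t$, then $\psi^t\le\zeta$ at depths below $kt$. By induction, the relevant values of $F_c$ are at least $G_k+b_0/2-O(\rho+\zeta)$.
- (d) Suppose $t\ge t_0$, $u_s<1/2$ for all $1\le s\le t$, and $u_t\le u$. Then $u_{t+1}\le\zeta$. Indeed, $u_1<1/2$ forces $P_0>(2-\zeta)R$. By (c), the relevant value of $F_c$ is at least $P_t-u/v^2\ge(2+\zeta)R$.

*Choice of the rate.* At $2R=G_k-h$, induction gives $u_t\le\zeta$ for all $t$. At $2R=G_k+h$, we have $u_1\ge1-\zeta$, and so $u_{t_1}\ge1-\zeta$ by (b). By continuity, $u/2<u_{t_1}<u$ on a nonempty open set of rates. Fix a rate in this set.

By (b), $u_t<1/2$ for $t\le t_1$. By (d), $u_t\le\zeta$ for $t>t_1$. Together with (a) and (c), this proves part 1. Also by (d), a value $u_t\le u$ with $t_0\le t<t_1$ would force $u_{t_1}\le\zeta$. Therefore

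$$
u/2<u_t<1/2\qquad(t_0\le t\le t_1).
$$

*Amplification.* Monotonicity gives $\tilde\psi^t\ge\psi^t$. Let $\delta_t\ge0$ be their difference at depth $kt$. By Proposition 3, the value of $F_c$ that determines the entry at depth $kt$ is smaller for $\tilde\psi$ by at least $b_0\max\{\eta,\delta_{t-1}\}$. Proposition 2 then gives

$$
\delta_t\ge\min\Big\{\tfrac14,\ \sqrt{c_1\ln M}\,\max\{\eta,\delta_{t-1}\}\Big\}\qquad(t_0\le t\le t_1),
$$

with $c_1$ independent of $\Gamma$ and $M$. Take $c_1\ln M\ge1$. The choice of $\eta$ yields $\delta_{t_1-1}\ge1/4$.

Since $u_{t_1}>\zeta$, the unperturbed value of $F_c$ in the next step is below $(2+\zeta)R$. The perturbed value is smaller by at least $b_0/4$, so it is below $(2-\zeta)R$. Thus $\tilde\psi^{t_1}\ge1-\zeta$ at depth $kt_1$. With (a), this proves part 2. ∎

**Remark 1.** Lemma 2 tunes one scalar, the rate. The off-band variance does the rest. Its interference falls as decoding proceeds, and the unresolved part of the front block offsets this gain at each step.

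## IV. Performance of the GAMP decoder for SC-SPARCs

Put

$$
\chi=\frac{(\int_0^1f)^2}{\int_0^1f^2}=\Big(\frac{\mathcal C}{\sinh\mathcal C}\Big)^2,\qquad a_*=\frac{2-3\chi}{4(1-\chi)}.
$$

**Assumption 1.** $\mathrm{snr}\ge9$.

This gives $\chi<2/3$, so $0<a_*<1/2$. Moreover, $a_*\to1/2$ as $\mathrm{snr}\to\infty$.

**Theorem 1.** Under Assumption 1 there are $\varepsilon,\Delta_0>0$ with the following property. For every $R\in(\mathcal C-\Delta_0,\mathcal C)$ there are $K_R$ and $\Lambda_0$ such that, for each $\Lambda\ge\Lambda_0$, if $\omega$, $M$ and $1/\rho$ are large enough in terms of $v,R,\Lambda$, then

$$
E(\varepsilon)\le\frac{K_R}{\Lambda^5}\cdot\frac d\Gamma\qquad\text{for all }\Gamma\ge\Lambda d .
$$

In particular, $E(\varepsilon)\le K_R\Lambda^{-6}$ when $\Gamma=\Lambda d$.

**Theorem 2.** Under Assumption 1, let $0<a<a_*$. There are $\varepsilon,\Delta_0>0$ such that the following holds for every compact interval $J\subset(\mathcal C-\Delta_0,\mathcal C)$ of positive length. For every large enough $\omega$, and then every small enough $\rho>0$, there are $M_0,\Gamma_0$ such that, for all $M\ge M_0$ and $\Gamma\ge\Gamma_0$,

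$$
E(\varepsilon)\le(\ln M)^{-aT}
$$

on a nonempty open set of rates $R\in J$. This set depends on $\omega,\rho,M$ and $\Gamma$.

**Remark 2.** The AWGN channel satisfies Assumptions 1–3 of [1], and the parameters above are admissible there. Bound (1) says that $\ln(1/E)\le2T\ln\ln M+O(T\ln T)$. Theorem 2 gives $\ln(1/E)\ge aT\ln\ln M$. The two agree up to a constant factor when $\ln M\ge T$. Also, for a fixed large $M$, the worst exponent over $J$ is exponentially small in the chain length.

**Remark 3.** The proofs give both bounds for every scheduled decoder, with the error event replaced by $\|\boldsymbol\beta^{T+1}-\boldsymbol\beta\|^2/L>\varepsilon$. They do depend on the stopping time. By (4), $T$ is about $4/3$ of the time the schedule needs, and Lemma 6 slows the wave by a factor close to $2-\chi$. We make no claim about decoders that run much longer.

**Proof sketch:** We attenuate some transmitted blocks slightly, so that the decoder fails with probability tending to one. The exponent is then at most the relative entropy of this change per channel use.

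For Theorem 1, attenuating a fraction $O(\eta)$ of the blocks by $O(\eta)$ delays the wave by $\eta$ windows per step. A lag of $l\le1$ windows makes the weights $1/\phi_r^t$ wrong, which adds a further delay of order $l^2$. The lag reaches a full window in $O(\eta^{-1/2})$ steps. So $\eta\asymp\Lambda^{-2}$ suffices, at a cost of order $\eta^3$.

For Theorem 2, Lemma 2 produces a lag of one block at an exponentially small cost, and the wrong weights enlarge it. In both cases, a decoder that is one window late is too slow to finish. The full proofs are in Appendices B–D.

## V. Future Work

We have no matching lower bound on the exponent in Theorem 1. The best power of $\ln M$ that is valid uniformly in the rate is also not determined: (1) gives $2T$, and Theorem 2 rules out any power below $a_*T$. Other open cases are non-Gaussian channels, much longer runs, and decoders that estimate the weights $1/\phi_r^t$ from the data, as in [5], [15].

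## References

[1] Y. Liu, Y. Xu and T. Hou, "The error probability of spatially coupled sparse regression codes over memoryless channels," arXiv:2409.05745, 2024.

[2] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, 2012.

[3] J. Barbier and F. Krzakala, "Approximate message-passing decoder and capacity achieving sparse superposition codes," *IEEE Trans. Inf. Theory*, 2017.

[4] J. Barbier, M. Dia and N. Macris, "Universal sparse superposition codes with spatial coupling and GAMP decoding," *IEEE Trans. Inf. Theory*, 2019.

[5] C. Rush, K. Hsieh and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," *IEEE Trans. Inf. Theory*, 2021.

[6] C. Rush and R. Venkataramanan, "The error probability of sparse superposition codes with approximate message passing decoding," *IEEE Trans. Inf. Theory*, 2019.

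[7] M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand, "State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees," arXiv:2507.19611, 2025.

[8] F. Caltagirone, F. Krzakala and L. Zdeborová, "On convergence of approximate message passing," *ISIT*, 2014.

[9] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[10] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[11] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[12] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101, 2022.

[13] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Commun. Math. Phys.*, 1980.

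[14] J. Guckenheimer and Yu. Ilyashenko, "The duck and the devil: Canards on the staircase," *Moscow Math. J.*, 2001.

[15] A. Greig and R. Venkataramanan, "Techniques for improving the finite length performance of sparse superposition codes," *IEEE Trans. Commun.*, 2018.

[16] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

## Appendix

### A. Proof of propositions

Put $\varrho=\vartheta\ln M$, and let the true index be $1$. With i.i.d. standard Gaussians $Z_j$, its posterior probability is

$$
\pi=\frac1{1+e^{\sqrt\varrho\,(V-Z_1)}},\qquad V=\frac1{\sqrt\varrho}\ln\sum_{j\ge2}e^{\sqrt\varrho Z_j}-\sqrt\varrho,
$$

and $\Psi_M(\vartheta)=\mathbb E(1-\pi)$. We use the standard identity [16] that the derivative in $\varrho$ of the minimum mean squared error is $-\mathbb E\|\mathrm{Cov}(b\mid\text{observation})\|_F^2$.

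*1) Proof of Proposition 1* (compare [5, Lemma 4.1]). Monotonicity follows from the identity. If $\vartheta<2$, then $V\ge\max_{j\ge2}Z_j-\sqrt\varrho\to\infty$ in probability. If $\vartheta>2$, Markov's inequality gives $V\le(\ln M-\varrho/2+O_{\mathbb P}(1))/\sqrt\varrho\to-\infty$. ∎

*2) Proof of Proposition 2.* By Proposition 1 we may assume $1\le\vartheta\le3$ and $\varrho\ge4$. The variable $V$ is a $1$-Lipschitz function of standard Gaussians, so $\operatorname{Var}V\le1$.

With an independent standard logistic variable $W$, we have $\Psi_M(\vartheta)=\mathbb P(Z_1+W/\sqrt\varrho-V<0)$. The variable inside has variance at most $3$, so Chebyshev's inequality gives $|\mathbb EV|\le\sqrt{3/u}$. Hence $|V|\le\sqrt{3/u}+2$ with probability at least $3/4$.

Since $Z_1$ is independent of $V$, we get $\mathbb P(|Z_1-V|\le\varrho^{-1/2})\ge c'(u)\varrho^{-1/2}$. On this event $\pi(1-\pi)\ge1/6$. Keeping only the diagonal entry of the covariance at the true index gives

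$$
-\Psi_M'(\vartheta)\ge\ln M\cdot\mathbb E\big[\pi^2(1-\pi)^2\big]\ge c(u)\sqrt{\ln M}.\qquad∎
$$

*3) Proof of Proposition 3.* On the side of the chain containing $c$, call *row $i$* the row block whose band ends at depth $x+i$. The in-band rows of $c$ are $i=j,\dots,j+d-1$. The band of row $i$ contains $\min\{i_+,d\}$ blocks of depth above $x$. Off-band weights total at most $\rho$ in each row and in column $c$. This proves part 1.

Part 2 is a Riemann sum estimate, together with $G_j-G_{j+1}=(f(j/d)-f(1))/d$. Part 3 follows by differentiation, since two blocks at distance at most $2\omega$ share an in-band row. ∎

### B. Information available to a scheduled decoder

Choose gains $\theta_c\in(0,1]$, equal to $1$ on the seeds. The *attenuated channel* is

$$
\boldsymbol y_r=\sum_c\theta_c\boldsymbol A_{rc}\boldsymbol\beta_c+\boldsymbol\xi_r .
$$

The decoder is left unchanged. Let $\tilde{\mathbb P}$ be the resulting joint law of $(\boldsymbol A,\boldsymbol\beta,\boldsymbol y)$. The column sums of $w$ give

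$$
D(\tilde{\mathbb P}\,\|\,\mathbb P)\le\frac n{2v\Gamma}\sum_c(1-\theta_c)^2 .
$$

For any event $\mathcal E$, data processing gives $D(\tilde{\mathbb P}\|\mathbb P)\ge\tilde{\mathbb P}(\mathcal E)\ln(1/\mathbb P(\mathcal E))-\ln2$. Hence

$$
\tilde{\mathbb P}(\varepsilon_{\rm sec}>\varepsilon)\to1\quad\Longrightarrow\quad E(\varepsilon)\le\frac1{2v\Gamma}\sum_c(1-\theta_c)^2. \tag{5}
$$

We now describe the limit of the decoder under $\tilde{\mathbb P}$. Put $\alpha=\ln M/R$. Each row block has a probability space of scalar variables, containing the noise $\xi_r$. Each column block has a space of $\mathbb R^M$-valued variables, containing a uniform section $\beta^*_c$.

For each pair $(r,c)$ there are two linear maps. The map $X_{rc}$ takes column variables to centred jointly Gaussian row variables, and $Y_{rc}$ goes in the opposite direction. Their covariances are

$$
\mathbb E\,X_{rc}(b)X_{rc}(b')=w_{rc}\,\mathbb E\langle b,b'\rangle,\qquad
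\mathbb E\,Y_{rc}(s)Y_{rc}(s')^{\mathsf T}=\alpha w_{rc}\,\mathbb E[ss']\,\boldsymbol I_M .
$$

These Gaussian families are independent of each other, of the noise and of the message. Only finitely many arguments are needed, so the spaces can be enlarged one variable at a time.

Order the products as $\boldsymbol A\boldsymbol\beta,\ \boldsymbol A\boldsymbol\beta^0,\ \boldsymbol A^{\mathsf T}\boldsymbol s^0,\ \boldsymbol A\boldsymbol\beta^1,\dots$, and evaluate them block by block using the following rules.

- Replace $\boldsymbol A_{rc}\boldsymbol b$ by $X_{rc}(b)+b^\sharp$. Here $b^\sharp$ lies in the span of the earlier inputs $s$ of $\boldsymbol A_{rc}^{\mathsf T}$, and $\alpha\,\mathbb E[s\,b^\sharp]=\mathbb E\langle Y_{rc}(s),b\rangle$ for these inputs.
- Replace $\boldsymbol A_{rc}^{\mathsf T}\boldsymbol s$ by $Y_{rc}(s)+s^\sharp$. Here $s^\sharp$ lies in the span of the earlier inputs $b$ of $\boldsymbol A_{rc}$, and $\mathbb E\langle b,s^\sharp\rangle=\alpha\,\mathbb E[s\,X_{rc}(b)]$ for these inputs.

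Both relations hold for all test variables. Indeed, both sides vanish for a test variable orthogonal to the earlier inputs, because its Gaussian image is independent of the current input.

**Lemma 3.** In each block, the vectors computed by a scheduled decoder can be jointly coupled with i.i.d. copies of these limit variables, with Euclidean error $o(\sqrt n)$ in probability.

*Proof.* We use induction on the operations. Lipschitz maps preserve the claim. Consider a product $\boldsymbol A_{rc}\boldsymbol b$, with earlier right inputs $\boldsymbol b_i$ and earlier left inputs $\boldsymbol s_j$.

Suppose the limit of $\boldsymbol b$ is a linear combination of the limits of the $\boldsymbol b_i$. Replace the product by the same combination of earlier products, and omit $\boldsymbol b$ from the list of inputs. Since $\|\boldsymbol A_{rc}\|$ is bounded in probability, this changes later vectors by $o(\sqrt n)$. We may therefore assume that all limiting Gram matrices are nonsingular.

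Write $\boldsymbol b=\sum_i\gamma_i\boldsymbol b_i+\boldsymbol b_\perp$ with $\boldsymbol b_\perp$ orthogonal to the $\boldsymbol b_i$. Let $\Pi$ be the projection onto the span of the $\boldsymbol s_j$. Given the message, the noise and all earlier products,

$$
\boldsymbol A_{rc}\boldsymbol b\overset d=\sum_i\gamma_i\boldsymbol A_{rc}\boldsymbol b_i+\Pi\boldsymbol A_{rc}\boldsymbol b_\perp+(I-\Pi)\boldsymbol A'_{rc}\boldsymbol b_\perp,
$$

where $\boldsymbol A'_{rc}$ is an independent copy. Since $\Pi$ has bounded rank, the last term gives $X_{rc}(b_\perp)$.

The middle term is determined by the inner products $\langle\boldsymbol A_{rc}^{\mathsf T}\boldsymbol s_j,\boldsymbol b_\perp\rangle$. Per section, they converge to $\mathbb E\langle Y_{rc}(s_j),b_\perp\rangle$, because $s_j^\sharp\perp b_\perp$. The first term has limit $\sum_i\gamma_i(X_{rc}(b_i)+b_i^\sharp)$, and each $b_i^\sharp$ satisfies its defining relation for every $s_j$. The sum is thus $X_{rc}(b)+b^\sharp$. Transposed products are treated in the same way. ∎

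**Lemma 4.** For a scheduled decoder under $\tilde{\mathbb P}$, there are profiles $m^t$ and numbers $\lambda_c^t\ge0$, with $m^0=\mathbf 1^0$ and $m_c^{t+1}=\Psi_M(\lambda_c^t/R)$ on unseeded blocks, such that the following holds. Write $\bar m_c^t=\theta_c^2m_c^t$.

1. We have $\lambda_c^t\le\theta_c^2F_c(\bar m^t)$. For $t\ge1$ and any set $B$ of unseeded blocks,
$$
\lambda_c^t\le\theta_c^2\sup_{z,b}\sum_rw_{rc}\Big[2z_r-z_r^2\Big(v+\sum_{c'\notin B}w_{rc'}\bar m_{c'}^t\Big)-\sum_{c'\in B}w_{rc'}\bar m_{c'}^{t-1}\Big(z_r-\frac{b_{c'}}{\phi_r^t}\Big)^2\Big], \tag{6}
$$
where the supremum is over real numbers $z_r$ and $b_{c'}$.
2. The squared error of $\boldsymbol\beta_c^t$ per section converges in probability to a limit that is at least $m_c^t$.
3. For GAMP and $t\ge1$, the fraction of sections of block $c$ whose largest entry is correct converges in probability to a limit that is at most $\sqrt{1-m_c^t}$.

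*Proof.* We work with the limit variables. On an unseeded block, the second rule gives

$$
(A^{\mathsf T}s^u)_c=O_c^u+\text{a linear combination of }\beta_c^1,\dots,\beta_c^u,\qquad
O_c^u=\mu_c^u\beta_c^*+\sum_rY_{rc}(s_r^u),
$$

for some number $\mu_c^u$. By induction, $\beta_c^t$ is a function of $O_c^0,\dots,O_c^{t-1}$.

For $t\ge1$, let $e_c^t=\beta_c^*-\mathbb E[\beta_c^*\mid O_c^0,\dots,O_c^{t-1}]$, and let $e_c^0=\beta_c^*$. On seeds put $e_c^t=0$. Define $m_c^t=\mathbb E\|e_c^t\|^2$. Then $e_c^t$ is orthogonal to $\beta_c^0,\dots,\beta_c^t$ and to $\beta_c^*-e_c^t$. Part 2 follows from Lemma 3.

*Row variables.* Put $U_r^u=\sum_cX_{rc}(\beta_c^u)$. By the first rule, $(A\beta^u)_r$ is $U_r^u$ plus a linear combination of $s_r^0,\dots,s_r^{u-1}$. Hence $s_r^u+U_r^u/\phi_r^u$ is a function of $y_r,U_r^0,\dots,U_r^{u-1}$.

Take $s=\sum_{u\le t}\gamma_us^u$ with scalar coefficients $\gamma_u$. Then $s_r'=s_r+\gamma_tU_r^t/\phi_r^t$ is a function of $y_r,U_r^0,\dots,U_r^{t-1}$.

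Let $\bar e_{c'}=e_{c'}^{t-1}$ for $c'\in B$, and $\bar e_{c'}=e_{c'}^t$ otherwise. The Gaussians $\xi_r$ and $X_{rc'}(\bar e_{c'})$ are independent of each other and of $U_r^0,\dots,U_r^{t-1}$. They enter $y_r$ through the sum $\xi_r+\sum_{c'}\theta_{c'}X_{rc'}(\bar e_{c'})$, and are independent of the rest of $y_r$. So the regression coefficients of $s_r'$ on them are $z_r$ and $\theta_{c'}z_r$, where $z_r=\mathbb E[s_r\xi_r]/v$.

The coefficient of $U_r^t$ on $X_{rc'}(\bar e_{c'})$ is $\mathbb E\langle\beta_{c'}^t,\bar e_{c'}\rangle/\mathbb E\|\bar e_{c'}\|^2$. It vanishes for $c'\notin B$, and it does not depend on $r$. Bessel's inequality therefore gives numbers $b_{c'}$, the same for all rows, with

$$
\mathbb Es_r^2\ge z_r^2\Big(v+\sum_{c'\notin B}w_{rc'}\bar m_{c'}^t\Big)+\sum_{c'\in B}w_{rc'}\bar m_{c'}^{t-1}\Big(z_r-\frac{b_{c'}}{\phi_r^t}\Big)^2. \tag{7}
$$

For $B=\varnothing$ the argument also applies at $t=0$.

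*Column variables.* Test the second rule for $s^t$ against $e_c^t$, and use the regression coefficients found above with $B=\varnothing$. This gives

$$
\mu_c^tm_c^t=\alpha\sum_r\mathbb E\big[s_r^tX_{rc}(e_c^t)\big]=\alpha\theta_cm_c^t\sum_rw_{rc}\,z_r(s^t).
$$

Inductively $m_c^t>0$, so it cancels. Thus $\sum_u\gamma_uO_c^u$ equals $\alpha\theta_c(\sum_rw_{rc}z_r)\beta_c^*$ plus independent isotropic Gaussian noise of variance $\alpha\sum_rw_{rc}\mathbb Es_r^2$.

The observations $O_c^0,\dots,O_c^t$ are jointly equivalent to the linear combination with the best signal-to-noise ratio. That ratio is $\alpha\lambda_c^t$, where

$$
\lambda_c^t=\theta_c^2\sup_{s\in\operatorname{span}(s^0,\dots,s^t)}\sum_rw_{rc}\big(2z_r-\mathbb Es_r^2\big).
$$

So $m_c^{t+1}=\Psi_M(\lambda_c^t/R)$, and (7) gives (6). Taking $B=\varnothing$ and maximizing over each $z_r$ gives $\lambda_c^t\le\theta_c^2F_c(\bar m^t)$. In particular $\lambda_c^t$ is finite, so $m_c^{t+1}>0$.

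*Hard decisions.* Any guess based on $O_c^0,\dots,O_c^{t-1}$ is correct with probability at most the mean of the largest posterior probability. This is at most the root mean square norm of the posterior, which equals $\sqrt{1-m_c^t}$. By Lemma 3, it remains to exclude ties in the limit for GAMP.

We have $s^0\ne0$. Suppose $s^t$ lies outside the span of its predecessors. Since all $w_{rc}>0$, the argument of the softmax then contains nondegenerate isotropic Gaussian noise, independent of $\beta_c^*$ and the earlier observations. So $\beta_c^{t+1}$ almost surely has no ties, and it lies outside the span of $\beta_c^*,\beta_c^1,\dots,\beta_c^t$. It follows that $U_r^{t+1}$, and hence $s_r^{t+1}$, has a Gaussian component independent of all earlier row variables. This closes the induction. ∎

### C. Speed of a late decoder

Fix a tolerance $\zeta$ and let $M$ be large enough for Proposition 1. Put

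$$
\iota=\rho+\zeta+\max_r\sum_cw_{rc}(1-\theta_c^2),
$$

and assume that $\iota$ is small in terms of $v$. For an integer $q\le d/8$ and $0\le\ell\le d$, define

$$
Q_q(\ell)=\min_b\frac1d\sum_{i=q}^{d-q}\Big(\frac1{v+i/d}-\frac b{v+(i-\ell)_+/d}\Big)^2 .
$$

This measures how far the scheduled weights are from being proportional to the correct ones, when the schedule is $\ell$ blocks ahead.

**Lemma 5.** Let $0\le x\le\Gamma/2-10d$, and suppose that $m^t\ge1-\zeta$ at depths above $x$. Let $c$ have depth $x+j$, with $j\ge1$.

(a) We have $\lambda_c^t\le\theta_c^2(G_j+O(\iota))$.

(b) Suppose also that $t\ge1$, $1\le D\le x$ and $\max\{j,D\}\le q\le d/8$. Assume that $m^{t-1}\ge1-\zeta$ at depths above $x-D$. Assume that $\phi^t=v+(i-\ell)_+/d+O(\iota)$ on the rows $q\le i\le d-q$, numbered as in Appendix A. Then

$$
\lambda_c^t\le\theta_c^2\Big(G_j-\frac Dd\cdot\frac v{v+q/d}\,Q_q(\ell)+O(\iota)\Big).
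$$

(c) For large $d$, $Q_q(\ell)\ge c_0(\ell/d)^2$ with $c_0>0$. As $d\to\infty$ and $q/d\to0$, $Q_q(d)\to(1-\chi)\int_0^1f^2$.

*Proof.* Part (a) follows from Lemma 4 and Proposition 3.

For (b), apply (6) with $B$ consisting of the $D$ blocks at depths in $(x-D,x]$ on the side of $c$. Each row $q\le i\le d-q$ has $c$ and all of $B$ in its band. On all other rows, discard the last term of (6).

On the retained rows, the weights $w_{rc'}\bar m_{c'}^{t-1}$ do not depend on the row, and they sum to at least $\delta-O(\iota)$, where $\delta=D/d$. By convexity, we may replace all the $b_{c'}$ by their weighted mean $b$. The coefficient of $z_r^2$ in the middle term is at least $p_i-O(\iota)$, where $p_i=v+i/d$. Now use

$$
\max_z\Big[2z-pz^2-\delta\Big(z-\frac b\phi\Big)^2\Big]=\frac1p-\frac{p\delta}{p+\delta}\Big(\frac1p-\frac b\phi\Big)^2 .
$$

The first terms, summed over all rows, give at most $G_j+O(\iota)$. In the second terms, $p_i/(p_i+\delta)\ge v/(v+q/d)$. The minimizing $b$ is a weighted mean of the ratios $\phi/p$, so it is bounded in terms of $v$. The perturbations of $p_i$, $\delta$ and $\phi$ therefore change the bound by $O(\iota)$.

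For (c), put $l=\ell/d$ and $\varphi(z)=(v+(z-l)_+)/(v+z)$. Each summand of $Q_q(\ell)$ is at least $(\varphi(i/d)-b)^2/(v+1)^2$. If $l\le1/2$, then $\varphi'\ge l/(v+1)^2$ on $[1/2,7/8]$. If $l\ge1/2$, then $-\varphi'\ge v/(v+1)^2$ on $[1/8,1/2]$. Either case gives the lower bound. For $\ell=d$ the scheduled weights are constant, so the limit is $\int_0^1 f^2-(\int_0^1 f)^2$. ∎

Given $0<a<a_*$, choose $\nu$ and define $\varepsilon>0$ by

$$
\frac1{2-\chi}<\nu<1,\qquad a+(1-a)\nu=\frac34(1-4\varepsilon).
$$

Such a choice is possible exactly because $a<a_*$.

**Lemma 6.** There is $\Delta_0>0$ with the following property. Let $R$ lie in a compact set $J\subset(\mathcal C-\Delta_0,\mathcal C)$, and let $d$, $\Gamma/d$ and $1/\iota$ be large enough in terms of $v,a,\nu,J$. Put $D=\lceil\nu\kappa d\rceil$. Suppose that at some time $1\le t_2\le aT$, for an integer $D\le x\le(\kappa d+\sqrt d)t_2$:

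- (i) $m^{t_2-1}\ge1-\zeta$ at depths above $x-D$;
- (ii) $m^{t_2}\ge1-\zeta$ at depths above $x$;
- (iii) $\psi^{t_2}\le\zeta$ at depths at most $x+d$.

Then $m^{T+1}\ge1-\zeta$ on at least $2\varepsilon\Gamma$ blocks, and $\tilde{\mathbb P}(\varepsilon_{\rm sec}>\varepsilon)\to1$.

*Proof.* We show that (i)–(iii) pass from $(t,x)$ to $(t+1,x+D)$, as long as $x\le\Gamma/2-11d$. The new (i) is the old (ii). The new (iii) holds because

$$
G_D=2R+H(\kappa)-H(\nu\kappa)+O(1/d)
$$

exceeds $2R$ by a fixed margin.

For (ii), take $\Delta_0$ so small that $\kappa<1/20$, and put $q=\lceil2\kappa d\rceil$. Consider a block at depth $x+j$ with $j>D$. If $j>q$, Lemma 5(a) puts $\lambda_c^t$ below $2R$ by a fixed margin. If $j\le q$, then by (iii) we can apply Lemma 5(b) with $\ell=d$. Since $H'\le f(0)-f(1)=\int_0^1f^2$,

$$
\lambda_c^t-2R\le\kappa\big[(1-\nu)-\nu(1-\chi)+o(1)\big]\int_0^1f^2+O(\iota+1/d),
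$$

where $o(1)\to0$ as $\Delta_0\to0$ and $d\to\infty$. The bracket is negative because $\nu>1/(2-\chi)$. Proposition 1 gives the new (ii).

By (4), we may assume that $g\ge\frac34(1-\varepsilon)\kappa d$. The final value of $x$ is then at most

$$
(\kappa d+\sqrt d)t_2+D(T+1-t_2)\le\frac{1-4\varepsilon}{1-\varepsilon}\cdot\frac\Gamma2+o(\Gamma)\le(1-3\varepsilon)\frac\Gamma2+o(\Gamma),
$$

where $o(\Gamma)/\Gamma\to0$ as $d$ and $\Gamma/d$ grow. So the induction stays in range, and at least $2\varepsilon\Gamma$ blocks have depth above the final $x$. By Lemma 4, the limiting fraction of wrong sections in each of them is at least $1-\sqrt\zeta>1/2$. ∎

### D. Proof of the theorems

*1) Proof of Theorem 1.* Apply Lemma 6 with $a=a_*/2$ and $J=\{R\}$. In this proof, constants may also depend on $R$.

*The target lag.* Let $c_2>0$ be a small constant, fixed below, and put $\eta=(K_1/\Lambda)^2$. Define

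$$
l_0=0,\qquad l_{t+1}=l_t+\eta+c_2\min\{l_t,1\}^2,
$$

and let $t_2$ be the first time with $l_{t_2}\ge2$.

After $\lceil\eta^{-1/2}\rceil$ steps, $l_t\ge\sqrt\eta$. Doubling a value $l\le1$ takes at most $1+1/(c_2l)$ further steps. Hence $t_2=O(\eta^{-1/2})$. Given $c_2$, choose $K_1$ so large that $t_2\le a\Lambda/2$. Since $g\le d$, this gives $t_2\le aT$.

Take $\Lambda$ large, $\zeta=\eta^2$ and $\rho,1/d\le\eta^2$. Take $d,M,1/\rho$ also large enough for Lemma 1 at all times up to $t_2$. None of these requirements depends on $\Gamma\ge\Lambda d$.

Put $x_t=\lfloor(\kappa t-l_t)d\rfloor$ and $q=\lceil2\kappa d\rceil$. If $c_2<(1-\nu)\kappa/2$, then

$$
\lceil\nu\kappa d\rceil\le x_t-x_{t-1}\le q\qquad(1\le t\le t_2).
$$

*The attenuation.* Put $K_2=(f(0)+1)/R$. Set $\theta_c^2=1-K_2\eta$ at depths in $(x_t,x_t+2\eta d\,]$ for $1\le t\le t_2$, and set $\theta_c=1$ elsewhere. The band of any row meets a bounded number of these intervals, so $\iota=O(\eta^2)$.

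*The induction.* We claim that $m^t\ge1-\zeta$ at depths above $x_t$ for all $t\le t_2$. This holds at $t=0$. Assume it up to a time $t<t_2$, and let $c$ have depth $x_t+j>x_{t+1}$. If $j>q$, Lemma 5(a) puts $\lambda_c^t$ below $2R$ by a fixed margin.

Suppose $j\le q$, and put $l=\min\{l_t,1\}$. Lemma 1 gives the hypothesis on $\phi^t$ in Lemma 5(b), with $\ell=ld$. At $t=0$ we have $l=0$ and use part (a) instead. Thus

$$
\lambda_c^t\le\theta_c^2\big[2R+H(\kappa)-H(j/d)-c_3l^2+O(\eta^2)\big], \tag{8}
$$

where $c_3>0$ does not depend on $c_2$. Fix $c_2\le c_3/f(0)$, and recall that $H'\le f(0)$. There are two cases.

- Suppose $c$ is attenuated. We have $j/d\ge\kappa-\eta-c_2l^2-O(\eta^2)$, so the bracket in (8) is at most $2R+f(0)\eta+O(\eta^2)$. The choice of $K_2$ gives $\lambda_c^t\le2R-\eta$.
- Suppose $c$ is not attenuated. Then its depth exceeds $x_{t+1}+2\eta d$, so $j/d\ge\kappa+\eta-c_2l^2-O(\eta^2)$. Hence $\lambda_c^t\le2R-(H(\kappa+\eta)-H(\kappa))+O(\eta^2)\le2R-c_4\eta$ for some $c_4>0$.

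Since $\zeta=\eta^2$, in both cases $\lambda_c^t\le(2-\zeta)R$. Proposition 1 proves the claim.

*Conclusion.* As $l_{t_2}\ge2$, Lemma 1 gives $\psi^{t_2}\le\zeta$ at depths at most $x_{t_2}+d$. Lemma 6 therefore applies with $x=x_{t_2}$. There are $O(t_2\eta d)$ attenuated blocks, each with $1-\theta_c=O(\eta)$. By (5),

$$
E(\varepsilon)=O\Big(\frac{t_2\,\eta^3d}\Gamma\Big)=O\Big(\frac d{\Lambda^5\,\Gamma}\Big).\qquad∎
$$

*2) Proof of Theorem 2.* Choose $a<a_1<a_2<a_*$, and apply Lemma 6 with $a_2$ in place of $a$.

*Choice of parameters.* For large $d$, Proposition 3 provides an integer $k$ with $G_k/2$ in the interior of $J$. Choose $h\le b_0/8$ so small that all rates with $|2R-G_k|\le h$ lie in $J$, and that

$$
4h\le\frac{c_0v}{(v+1)d^3}.
$$

At these rates $k=\kappa d+O(1)$. In particular, $2\le k\le d/8$ and $k-1\ge\lceil\nu\kappa d\rceil$.

Apply Lemma 2 with $s_1=2a_1/3$ and $s_0=2(a_1-a)/9$, and fix a rate in the open set it provides. By (4), the ratio of $T$ to $2\Gamma/(3k)$ is as close to $1$ as we wish, once $\Delta_0$ and $\rho$ are small and $d$ and $\Gamma$ are large. We can thus ensure that

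$$
t_1-t_0\ge a'T,\qquad t_1+d\le a_2T,\qquad\text{where }a'=a+(a_1-a)/3 .
$$

*The first lost block.* Take $\zeta=\rho$. With $\eta$ as in Lemma 2, set $\theta_c^2=v/(v+\eta)$ on every unseeded block. For large $M$ we have $\iota\le3\rho$.

The bound $\theta_c^2F_c(\bar m^t)$ of Lemma 4 is exactly $F_c(m^t)$ evaluated at noise variance $v+\eta$. By induction, $m^t\ge\tilde\psi^t$. So Lemma 2 gives $m^{t_1-1}\ge1-\zeta$ at depths above $k(t_1-1)$, and $m^{t_1}\ge1-\zeta$ at depths above $kt_1-1$.

*Growth of the lag.* Put $x_t=kt-(t-t_1+1)$ for $t\ge t_1-1$, so that $x_t-x_{t-1}=k-1$. We claim that $m^t\ge1-\zeta$ at depths above $x_t$ for $t_1-1\le t\le t_2:=t_1+d-1$. The first two cases were just shown.

Assume the claim up to a time $t$ with $t_1\le t<t_2$. At depth $x_t+j$ with $j>k$, Lemma 5(a) gives $\lambda_c^t\le G_k-b_0+O(\rho)$. At $j=k$, use Lemma 5(b) with $D=k-1$, $q=k$ and $\ell=t-t_1+1\ge1$. Its hypothesis on $\phi^t$ is supplied by part 1 of Lemma 2. By Lemma 5(c),

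$$
\lambda_c^t\le G_k-4h+O(\rho).
$$

For small $\rho$, both bounds are below $(2-\zeta)R$. Proposition 1 proves the claim at time $t+1$.

*Conclusion.* We have $x_{t_2}=kt_2-d$, and $\psi^{t_2}\le\zeta$ at depths at most $kt_2$. So Lemma 6 applies. Since $1-\theta_c\le\eta/(2v)$, (5) gives

$$
E(\varepsilon)\le\frac{\eta^2}{8v^3}\le\frac{(c_1\ln M)^{-a'T}}{8v^3}\le(\ln M)^{-aT}.
$$

The last inequality holds for all $M$ above a threshold independent of $\Gamma$, because $a'>a$. ∎
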